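# Three Past Errors Suffice: The Exact Efficiency of Learning Ensemble Weights from Historical and Current Forecasts

Claude

*Autonomous unpublished manuscript*

**Abstract.** A decision maker who knew every expert's bias and error variance could remove the biases and weight by inverse variance. We ask how much of this oracle's precision can be recovered from $n$ past errors per expert when the error distributions are unknown. For a large pool of independent experts whose errors are exchangeable and uncorrelated over time, the minimax answer is exactly
$$\frac{(n-2)^2}{n(n+1)}$$
for $n\ge3$, and zero for $n\le2$. It is attained by a version of the Regularized Ensemble Forecasting method of Su, Guo, and Zhang (2026) in which the ensemble is fed back as the consensus. The method also satisfies a finite-sample sub-Gaussian bound whose constant is arbitrarily close to the optimal one. The bound requires only finite variances, places no limit on their ratios, and extends to unequal track records and to common shocks. Weights based on history alone, and rules based on current forecasts alone, guarantee no positive fraction of the oracle's precision.

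## 1. Introduction

Organizations that pool forecasts often have many experts and only a short record for each. If the experts' errors are independent with known means and variances, the best linear pool corrects each bias and uses inverse-variance weights (Bates and Granger 1969). In practice these quantities must be learned, and the resulting estimation error is a standard explanation for the success of the simple mean (Smith and Wallis 2009).

One line of work uses current forecasts only. Statistically, this means estimating a common mean from one observation per source. Even for Gaussian errors, the known-variance rate is out of reach in general (Chierichetti et al. 2014, Liang and Yuan 2020; see also Han et al. 2026). A second line estimates the weights from replicated errors. Carroll and Cline (1988) show that sample-variance weights can behave badly when replicates are few, even under normality.

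Su, Guo, and Zhang (2026) propose Regularized Ensemble Forecasting (REF), which uses both sources. It discounts forecasts that lie far from the consensus and shrinks toward prior weights built from past performance. Their theorem concerns identically distributed experts and shows that REF matches the rate of the simple mean. In that setting, history has no differences in skill to reveal. This leaves a natural question. *When experts differ arbitrarily, how close can weights learned from both sources come to the oracle, and how long a record is needed?*

The closest results impose stronger assumptions. For Gaussian samples with a common mean, Bartlett (1936) and Neyman and Scott (1948) study residual-based weights of the form used below, including the factor "sample size minus two." Carroll and Cline (1988) find that such estimated weights are generally inconsistent under asymmetric errors. For spherical Gaussian vectors in dimension at least two, Compton and Valiant (2024) come within logarithmic factors of a known-variance benchmark. Without distributional assumptions, sharp tail bounds are available for identically distributed observations, with known variance (Catoni 2012, van Parys and Zwart 2026) or one unknown variance (Lee and Valiant 2022). Here every expert has an unknown bias, variance, and distributional shape.

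We make three contributions. First, we show that neither source of information suffices alone. Second, we prove that an iterated form of REF attains the oracle rate, with Gaussian-type tails and no logarithmic loss in the number of experts, from three past errors per expert. Third, we determine the best possible efficiency for every record length and show that this method attains it. To our knowledge, the distribution-free guarantee and the exact constant are both new.

## 2. The Iterated REF Method

This section introduces the model and the procedure and then states the results. Proofs are in the Appendix.

### 2.1. A Framework with Heterogeneous Experts

There are $k$ experts forecasting a quantity $y$. For expert $i$ we observe past errors $e_{i,1},\dots,e_{i,n_i}$ and a current forecast $\mu_i=y+e_{i,n_i+1}$.

**Assumption 1.** The vectors $e_i=(e_{i,1},\dots,e_{i,n_i+1})$ are independent across experts. The coordinates of $e_i$ are exchangeable and uncorrelated, with unknown mean $\beta_i$ and unknown variance $\sigma_i^2\in(0,\infty)$.

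Errors that are i.i.d. over time satisfy this assumption, and they may be skewed, discrete, or heavy-tailed. The oracle pool of the forecasts $\mu_i-\beta_i$ has weights $\sigma_*^2/\sigma_i^2$ and error variance
$$\sigma_*^2=\Big(\sum_{i=1}^k\sigma_i^{-2}\Big)^{-1}.$$

Let $\bar e_i$ be the mean of expert $i$'s past errors, and define
$$z_i=\mu_i-\bar e_i,\qquad A_i=\frac{n_i+1}{n_i}\sum_{t=1}^{n_i}(e_{i,t}-\bar e_i)^2 .$$
For a consensus $m$, REF minimizes $f\{\sum_iw_i^2(z_i-m)^2\}+\lambda\Phi(\boldsymbol w)$ over the simplex. Given a scale $\kappa>0$, we choose
$$f(x)=x,\qquad \Phi(\boldsymbol w)=\sum_i\frac{(w_i-s_i)^2}{s_i},\qquad s_i=\frac{\lambda}{A_i+\kappa^2},$$
with $\lambda$ fixed by $\sum_is_i=1$. The objective equals $\sum_iw_i^2\{\kappa^2+A_i+(z_i-m)^2\}-\lambda$, so the optimal weights are
$$w_i\propto\frac1{\kappa^2+A_i+(z_i-m)^2}.\tag{1}$$
For records of equal length, decreasing $\kappa$ moves the prior $\boldsymbol s$ from equal weights to inverse-variance weights. For unequal records, we enter expert $i$ into the pool $n_i-2$ times.

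The procedure applies (1) repeatedly while lowering $\kappa$, in the manner of graduated non-convexity (Blake and Zisserman 1987). Suppose all $n_i\ge3$, and let $n=\max_in_i$. Fix $0<\varepsilon\le1/30$ and $L\ge1$, and put
$$c_i=n_i-2,\quad a_i=\frac{c_i^2}{n_i},\quad r=\frac\varepsilon n,\quad q=1-\varepsilon,\quad b=\frac{2L}{(1-24\varepsilon)r^2}.$$

- **Step 1.** Let $m_0$ be the simple mean of the $z_i$. Let $\kappa_0$ be the smallest element of $\{q^l:l\in\mathbb Z\}$ that is at least $r^{-1}\max_i\{A_i+(z_i-m_0)^2\}^{1/2}$. If this maximum is zero, report $m_0$.
- **Step 2.** At round $j$, compute $\hat u_i=\kappa_j^2/\{\kappa_j^2+A_i+(z_i-m_j)^2\}$. If $\sum_ia_i\hat u_i<b$, stop and report $m_j$.
- **Step 3.** Otherwise set $m_{j+1}=\sum_ic_i\hat u_iz_i/\sum_ic_i\hat u_i$ and $\kappa_{j+1}=q\kappa_j$, and return to Step 2.

If the procedure never stops, report $\lim m_j$ when it exists and $m_0$ otherwise. The output $\hat y_{\rm REF}$ is a convex combination of the bias-corrected forecasts. As in Lee and Valiant (2022), the data select the final scale through a weighted count proportional to $L$.

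### 2.2. Theoretical Properties

Let $\mathcal P_n(\varrho)$ contain all pools, of any size, that satisfy Assumption 1 with every $n_i=n$ and every oracle weight at most $\varrho$. For a rule $\hat y$ and $x>0$, define
$$\operatorname{Risk}(\hat y;x,\varrho)=\sup_{\mathcal P_n(\varrho),\ y\in\mathbb R}\mathbb P\big(|\hat y-y|>x\sigma_*\big).$$
Write $\Psi(x)=\mathbb P(|N(0,1)|>x)$, which is the oracle's error probability under Gaussian errors, and
$$\eta_n=\frac{(n-2)_+^2}{n(n+1)} .$$

We start with rules that use one source of information.

**Proposition 1.** *Fix $n\ge1$ and $x,\varrho>0$.*

*(i) If $\hat y=w_0+\sum_{i=1}^kw_i\mu_i$, where the coefficients depend only on past errors and $\sum_{i=1}^kw_i=1$, then $\operatorname{Risk}(\hat y;x,\varrho)\ge1/4$.*

*(ii) If $\hat y$ depends only on current forecasts, then $\operatorname{Risk}(\hat y;x,\varrho)=1$.*

*Both statements hold even for unbiased experts with i.i.d. errors.*

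Since $x$ is arbitrary, neither kind of rule stays within a fixed multiple of the oracle's error with high probability. Part (ii) is a version of the single-observation lower bounds cited above. Using both sources changes the conclusion.

**Theorem 1.** *Suppose Assumption 1 holds with all $n_i\ge3$. If $\Delta>0$ satisfies*
$$\sum_{i=1}^k\frac{\eta_{n_i}\Delta^2}{\sigma_i^2+(n\Delta/\varepsilon)^2}\ \ge\ \frac{2L}{1-26\varepsilon},\tag{2}$$
*then $\mathbb P(|\hat y_{\rm REF}-y|>\Delta)\le(3/\varepsilon)^3e^{-L}$.*

The procedure does not use $\Delta$. The second term in the denominator caps the contribution of any single expert, which gives the following form of the bound.

**Corollary 1.** *Let all $n_i=n\ge3$ and $\sigma_1\le\dots\le\sigma_k$. Take $L=\log(1/\delta)+3\log(3/\varepsilon)$ with $\delta\in(0,1)$, and suppose $k>k_0=\lceil20n^2L/(\eta_n\varepsilon^3)\rceil$. With probability at least $1-\delta$,*
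$$|\hat y_{\rm REF}-y|\le\sqrt{\frac{2L}{(1-27\varepsilon)\,\eta_n\sum_{i>k_0}\sigma_i^{-2}}}\ .$$

The number $k_0$ depends neither on $k$ nor on the variances. Our main result shows that $\eta_n$ cannot be improved by any rule, linear or not.

**Theorem 2.** *For every $n\ge1$ and $x>0$,*
$$\lim_{\varrho\downarrow0}\ \inf_{\hat y}\ \operatorname{Risk}(\hat y;x,\varrho)=\Psi\big(x\sqrt{\eta_n}\big).$$
*For $n\ge3$, iterated REF with $\varepsilon=\varrho^{1/4}$ and $L=4\log(1/\varepsilon)$ attains this limit for every $x$.*

Thus the best guarantee is that of a normal error with variance $\sigma_*^2/\eta_n$. For $n\le2$, the limiting risk is one for every $x$. The need for three past errors persists under normality.

**Proposition 2.** *Restrict $\mathcal P_n(\varrho)$ to errors that are i.i.d. $N(\beta_i,\sigma_i^2)$ over time. Every rule still has risk at least $\Psi\big(x\sqrt{(n-2)_+/(n+1)}\big)$.*

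In the model of Su et al. (2026), forecast errors are correlated through a shared component. The method extends to this case.

**Proposition 3.** *Let all $n_i=n\ge3$ and $e_{i,t}=\nu_t+e'_{i,t}$, where the $e_i'$ satisfy Assumption 1 and the shocks $\nu_t$ are arbitrary. The vector version of the procedure in Appendix A.1 produces a convex combination of the $z_i$ for which Theorems 1 and 2 hold with $y$ replaced by*
$$y+\nu_{n+1}-\frac1n\sum_{t=1}^n\nu_t .$$
*The factor $(3/\varepsilon)^3$ becomes $(3/\varepsilon)^{n+2}$, and Theorem 2 uses $L=(n+3)\log(1/\varepsilon)$.*

The added shock term is shared by every linear pool of the $z_i$.

**Remark 1.** The lower bounds in Theorem 2 and Proposition 2 use unknown biases. If each $e_i$ is known to be symmetric about zero, one may take $z_i=\mu_i$ and $A_i=\sum_{t\le n_i}e_{i,t}^2$, and replace $n_i$ by $n_i+1$ in the procedure. Lemma 4 then gives the analogue of Theorem 1 for $n_i\ge2$, with efficiency $(n_i-1)^2/(n_i+1)^2$.

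### 2.3. Illustration: The Value of a Track Record

| Past errors $n$ | 2 | 3 | 4 | 8 | 14 | 40 |
|---|---|---|---|---|---|---|
| Exact minimax efficiency $\eta_n$ | 0 | 0.083 | 0.200 | 0.500 | 0.686 | 0.880 |
| Upper bound for Gaussian errors | 0 | 0.250 | 0.400 | 0.667 | 0.800 | 0.927 |

Su et al. (2026) estimate prior weights from windows of 8 and 14 periods. In our model, these lengths guarantee one half and about 69% of the oracle's precision in a large pool.

## 3. Bayesian Connections and the Origin of the Constant

Our penalty arises from the Identity-$L^2$ hierarchy of Su et al. (2026) when the prior covariance of $\boldsymbol w$ is $\operatorname{diag}(s_i/\lambda)$ rather than $\lambda^{-1}I$.

The following informal calculation explains $\eta_n$; the proofs do not rely on it. Let $\xi_i=z_i-y$ and $R_i^2=A_i+\xi_i^2$. The quantity $R_i$ is a symmetric function of all $n+1$ errors, including the current one. Conditioning on such a function, as in conformal prediction (Vovk et al. 2005), gives
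$$\mathbb E[\xi_i\mid R_i]=0,\qquad \mathbb E[\xi_i^2\mid R_i]=R_i^2/n,$$
whatever the shape of the error distribution. For small $\kappa$ and $m$ near $y$, one REF update therefore has error approximately
$$\frac{\sum_i\xi_i/R_i^2}{\sum_i1/R_i^2}+\frac2n(m-y).$$
This map contracts exactly when $n\ge3$. Its fixed point has precision $(n-2)^2n^{-1}\sum_iR_i^{-2}$, and Jensen's inequality gives $\mathbb ER_i^{-2}\ge1/\{(n+1)\sigma_i^2\}$.

The matching lower bound uses a diffuse log-normal prior on the $\sigma_i$. This prior makes Hardy's inequality in $\mathbb R^n$,
$$\int\frac{|\nabla g|^2}{g}\ge(n-2)^2\int\frac{g(v)}{|v|^2}\,dv,$$
nearly an equality. The factor $n-2$ comes from the divergence of $v/|v|^2$, as it does in James and Stein (1961).

## 4. Conclusions

Historical and current forecasts together recover a fraction $\eta_n$ of the oracle's precision, and no rule guarantees more. Neither history-based weights nor current forecasts alone guarantee any positive fraction. This supports the premise of REF in a setting where experts differ.

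The guarantees concern the iterated specification of Section 2.1, not the six specifications evaluated by Su et al. (2026). The finite-sample constants are conservative and require large pools. For errors that are i.i.d. over time, our results place the minimax efficiency between $\eta_n$ and $(n-2)_+/(n+1)$. We have not determined its exact value on that smaller class.

## A. Appendix

### A.1. Technical Assumptions

We analyze the procedure for inputs $z_i\in\mathbb R^p$, which covers common shocks at the same time. Squares are read as squared Euclidean norms, and the lower bound on $\kappa_0$ in Step 1 is multiplied by $\sqrt p$.

**Assumption 2.** The inputs are $z_i=\theta+\xi_i$ and $A_i=R_i^2-|\xi_i|^2\ge0$. The pairs $(\xi_i,R_i)$ are independent, $3\le n_i\le n$, and
$$\mathbb E[\xi_i\mid R_i]=0,\qquad\mathbb E[\xi_i\xi_i^\top\mid R_i]=R_i^2I_p/n_i .$$

The procedure is translation equivariant, so its error does not depend on $\theta$, even if $\theta$ is random.

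In $\mathbb R^{n_i+1}$, let $\Pi$ be the orthogonal projection onto $\mathbf 1^\perp$, and let $\iota$ be the unit vector along $\Pi(0,\dots,0,1)^\top$. Put $Z(o)=\sqrt{(n_i+1)/n_i}\,\Pi o$ and $o_i=(e_{i,1},\dots,e_{i,n_i},\mu_i)$. The *vector version* of the procedure uses the inputs $Z(o_i)\in\mathbf 1^\perp$ with all $A_i$ set to zero, and reports the inner product of its output with $\iota$.

**Lemma 1.** *Under Assumption 1 with all $n_i\ge3$, Assumption 2 holds with $p=1$ and $\theta=y$. In the setting of Proposition 3, it holds for the vector version with $p=n$ and $\langle\iota,\theta\rangle=y+\nu_{n+1}-n^{-1}\sum_{t\le n}\nu_t$. In both cases $\mathbb ER_i^2=(n_i+1)\sigma_i^2$.*

*Proof.* Direct calculation gives $\langle\iota,Z(o_i)\rangle=z_i$ and
$$\langle\iota,Z(e_i)\rangle=z_i-y,\qquad |Z(e_i)|^2=A_i+(z_i-y)^2 .$$
Set $R_i=|Z(e_i)|$. This is a symmetric function of $e_i$, so $Z(e_i)$ is exchangeable given $R_i$. Its conditional mean is a constant vector in $\mathbf 1^\perp$, hence zero. Its conditional second-moment matrix is permutation invariant, annihilates $\mathbf 1$, and has trace $R_i^2$. It therefore equals $R_i^2\Pi/n_i$. Since $\operatorname{Cov}(e_i)=\sigma_i^2I$, we have $\mathbb E|\Pi e_i|^2=n_i\sigma_i^2$.

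Take $\xi_i=\langle\iota,Z(e_i)\rangle$ in the first case. In the second, apply the same argument to $e_i'$ and take $\xi_i=Z(e_i')$. ∎

### A.2. Proof of Theorem 1

Throughout this section Assumption 2 holds, and $\mathcal R=(R_1,\dots,R_k)$. For $\kappa>0$, write $x_i=\xi_i/\kappa$ and $u_i=\kappa^2/(\kappa^2+R_i^2)$. Define
$$H=\sum_ic_iu_i,\qquad J=\sum_ia_iu_i,\qquad G=\sum_ia_iu_i(1-u_i),$$
$$U=\sum_ic_iu_ix_i,\qquad V=\sum_ic_iu_i^2x_ix_i^\top .$$
The quantities $H,J,G$ are functions of $\mathcal R$, and $J$ is nondecreasing in $\kappa$. Moreover,
$$G\le J\le H\le3J,\qquad u_i\le\frac1{1+|x_i|^2},\qquad u_i|x_i|\le\frac12 .$$
The matrix $\bar V=\mathbb E[V\mid\mathcal R]=\sum_i(c_i/n_i)u_i(1-u_i)I_p$ is a multiple of the identity. Because $2c_i/n_i=c_i-a_i$, it satisfies $2\|\bar V\|\le H-J$.

Call $\kappa$ *regular* if
$$|U|\le(1-10\varepsilon)rJ\qquad\text{and}\qquad\|V-\bar V\|\le rJ .$$

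**Lemma 2.** *Suppose $d=(m-\theta)/\kappa$ satisfies $|d|\le r$. Let $\hat J=\sum_ia_i\hat u_i$ and the update $m'$ be computed at $(m,\kappa)$. Then*
$$(1-\varepsilon)\hat J\le J\le(1+\varepsilon)\hat J .$$
*If $\kappa$ is regular, then for every unit vector $\omega$,*
$$\frac{|\langle\omega,m'-\theta\rangle|}{\kappa}\le(1+\varepsilon)\left\{\frac{|\langle\omega,U\rangle|}{H}+\Big(1-\frac JH\Big)|\langle\omega,d\rangle|+\varepsilon r\Big(1+\frac JH\Big)\right\}\le qr.\tag{3}$$

*Proof.* We have $\hat u_i=u_i/(1-g_i)$ with $g_i=u_i(2\langle x_i,d\rangle-|d|^2)$. Since $|g_i|\le r+r^2\le\varepsilon$, the first claim follows, and so does $\sum_ic_i\hat u_i\ge H/(1+\varepsilon)$.

By Cauchy–Schwarz,
$$g_i^2\le u_i^2r^2(2|x_i|+r)^2\le u_ir^2(4+r^2),$$
so $|x_i|g_i^2\le r^2(2+r^2/2)$. Now expand
$$\hat u_ix_i=u_ix_i+2u_i^2x_ix_i^\top d+\Big\{\frac{u_ig_i^2}{1-g_i}-u_i^2|d|^2\Big\}x_i .$$
The last term has norm at most $3r^2u_i\le\varepsilon ru_i$. Hence
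$$\Big|\sum_ic_i\hat u_ix_i-U-2\bar Vd\Big|\le2r\|V-\bar V\|+\varepsilon rH\le\varepsilon r(J+H).$$
Dividing by $\sum_ic_i\hat u_i$ gives the first inequality in (3). The expression in braces in (3) is at most $r(1+\varepsilon-9\varepsilon J/H)\le r(1-2\varepsilon)$. Finally, $(1+\varepsilon)(1-2\varepsilon)\le q$. ∎

The number of scales visited has no bound in terms of $k$. The next lemma controls all of them at once, using the fact that the noise at a scale is small unless $J$ changes there.

**Lemma 3.** *With probability at least $1-8\varepsilon^{-1}(3/\varepsilon)^pe^{-L}$, every $\kappa\in\{q^l:l\in\mathbb Z\}$ with $J(\kappa)\ge J_0:=(1-\varepsilon)b$ is regular.*

*Proof.* Condition on $\mathcal R$. Put $h=(1-11\varepsilon)r$ and $\gamma=(1-\varepsilon)h^2/2$. Then
$$\gamma J_0\ge(1-24\varepsilon)r^2b/2=L .$$

Fix a unit vector $\omega$, and let $X$ be either $\langle\omega,U\rangle$ or $\omega^\top(V-\bar V)\omega$. In both cases $X$ is a sum of independent centered terms bounded by $n/2$. In the first case its variance is $G$. In the second, the uncentered terms lie in $[0,c_i/4]$ and have means $(c_i/n_i)u_i(1-u_i)$, so the variance is at most $G/4$.

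Since $e^s\le1+s+(1+\varepsilon)s^2/2$ for $|s|\le\varepsilon$,
$$\mathbb E\cosh(hX)-1\le e^{(1+\varepsilon)h^2G/2}-1\le\frac GJ\,e^{(1+\varepsilon)h^2J/2},$$
where the last step uses convexity. If $J\ge J_0$, then $h^2J\ge2$, so $\cosh(h^2J)-1\ge e^{h^2J}/3$. Markov's inequality gives
$$\mathbb P(|X|>hJ\mid\mathcal R)\le3\,\frac GJ\,e^{-\gamma J}.\tag{4}$$

Next, the identity $u_i(\kappa)-u_i(q\kappa)=(1-q^2)u_i(\kappa)\{1-u_i(q\kappa)\}$ implies
$$G(\kappa)\le\{J(\kappa)-J(q\kappa)\}/\varepsilon .$$
At most one grid point has $J(q\kappa)<J_0\le J(\kappa)$. For the other grid points under consideration, the intervals $(J(q\kappa),J(\kappa)]$ are disjoint subsets of $[J_0,\infty)$. The sum of (4) over all these points is therefore at most
$$3e^{-L}+\frac3{\varepsilon J_0}\int_{J_0}^\infty e^{-\gamma s}\,ds\le\frac4\varepsilon e^{-L}.$$

Take a union bound over both choices of $X$ and over an $\varepsilon$-net of the unit sphere with at most $(3/\varepsilon)^p$ points. Outside the resulting event, the standard net bounds (Vershynin 2018, Chapter 4) give $|U|\le hJ/(1-\varepsilon)$ and $\|V-\bar V\|\le hJ/(1-2\varepsilon)$. These imply regularity. ∎

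**Lemma 4.** *Suppose*
$$\sum_i\frac{a_i\Delta^2}{\mathbb ER_i^2+(\Delta/r)^2}\ge\frac{2L}{1-26\varepsilon}.\tag{5}$$
*With probability at least $1-(3/\varepsilon)^{p+2}e^{-L}$, either the output equals $\theta$, or the procedure stops at a round $\tau$ and:*

*(a) $|m_j-\theta|\le r\kappa_j$ for all $j\le\tau$;*

*(b) $\kappa_j$ is regular and $J(\kappa_j)\ge(1-\varepsilon)b$ for all $j<\tau$;*

*(c) $J(\kappa_\tau)<(1+\varepsilon)b$ and $\kappa_\tau\le\Delta/r$.*

*In particular, on this event the output is within $\Delta$ of $\theta$.*

*Proof.* Let $\kappa^*=\Delta/r$. Jensen's inequality and (5) give
$$\mathbb EJ(\kappa^*)\ge b\,\frac{1-24\varepsilon}{1-26\varepsilon}\ge\frac b{1-2\varepsilon}.$$
The summands of $J(\kappa^*)$ are independent and lie in $[0,n]$. By the multiplicative Chernoff bound,
$$J(\kappa^*)\ge(1-\varepsilon)\mathbb EJ(\kappa^*)\ge(1+\varepsilon)b\tag{6}$$
except with probability $e^{-\varepsilon^2b/(2n)}\le e^{-L}$. Also $kn\ge\mathbb EJ(\kappa^*)\ge b$, so $k\ge2nL$.

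Given $R_i>0$, a coordinate $X$ of $\xi_i/R_i$ lies in $[-1,1]$ and has mean zero and variance $1/n_i$. Hence $\mathbb P(X<0)$ and $\mathbb P(X>0)$ are both at least $\mathbb E|X|/2\ge1/(2n)$. If $R_i=0$, then $z_i=\theta$. Thus, except with probability $2pe^{-k/(2n)}\le2pe^{-L}$, each coordinate of $\theta$ lies within the range of the corresponding coordinates of the $z_i$. In that case
$$|m_0-\theta|\le\sqrt p\,\max_i|z_i-m_0|\le r\kappa_0,\tag{7}$$
and $m_0=\theta$ if the procedure ends in Step 1.

Assume (6), (7), and the event of Lemma 3. Their total failure probability is at most
$$\{8\varepsilon^{-1}(3/\varepsilon)^p+2p+1\}e^{-L}\le(3/\varepsilon)^{p+2}e^{-L}.$$

Suppose $|m_j-\theta|\le r\kappa_j$ and the procedure continues. Then $\hat J\ge b$, so $J(\kappa_j)\ge(1-\varepsilon)b$ by Lemma 2, and $\kappa_j$ is regular. By (3), $|m_{j+1}-\theta|\le r\kappa_{j+1}$. Induction proves (a) and (b), and shows that $m_j\to\theta$ if the procedure never stops.

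If it stops, then $\hat J<b$, so $J(\kappa_\tau)<(1+\varepsilon)b\le J(\kappa^*)$. Monotonicity of $J$ gives (c). ∎

*Proof of Theorem 1.* By Lemma 1 and $a_i=(n_i+1)\eta_{n_i}$, condition (2) implies (5). Apply Lemma 4 with $p=1$. Applying it with $p=n$ proves the corresponding part of Proposition 3. ∎

*Proof of Corollary 1.* Let $\Delta$ be the stated bound. If $(n\Delta/\varepsilon)^2\le\varepsilon\sigma_{k_0+1}^2$, the terms of (2) with $i>k_0$ sum to at least
$$\frac{2L}{(1-27\varepsilon)(1+\varepsilon)}\ge\frac{2L}{1-26\varepsilon}.$$
Otherwise each of the first $k_0$ terms is at least $\eta_n\varepsilon^3/\{n^2(1+\varepsilon)\}$. Their sum is at least $20L/(1+\varepsilon)\ge2L/(1-26\varepsilon)$. In both cases Theorem 1 applies. ∎

### A.3. Proof of Theorem 2: Upper Bound

We treat both cases of Lemma 1, with $\iota=1$ when $p=1$. Let $\varepsilon=\varrho^{1/4}\to0$ and $L=(p+3)\log(1/\varepsilon)$. All estimates below are uniform over $\mathcal P_n(\varrho)$ for fixed $n\ge3$.

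Take $\Delta^2=2L\sigma_*^2/\{(1-27\varepsilon)\eta_n\}$. Since $\sigma_*^2\le\varepsilon^4\sigma_i^2$, we have $(n\Delta/\varepsilon)^2\le\varepsilon\sigma_i^2$ for small $\varepsilon$, so (2) holds. The event of Lemma 4 has probability $1-O(\varepsilon)$. We work on this event and may assume that the procedure stops at a round $\tau$, since otherwise the error is zero. By (c),
$$\kappa_\tau\le\Delta/r=\{1+o(1)\}\,\sigma_*\sqrt{b/\eta_n}.\tag{8}$$

Let $M=\lceil3\log(1/\varepsilon)\rceil$, so that $(2/n)^M\le\varepsilon$ and $q^{2M}\to1$. Initially every $\hat u_i\ge1/2$, so $J(\kappa_0)\ge(1-\varepsilon)k/6$. Here $k\ge\varepsilon^{-4}$, whereas $b=O(\varepsilon^{-2}L)$. Because $J(q\kappa)\ge q^2J(\kappa)$, it follows from (c) that $\tau>M$ for small $\varepsilon$. The same inequality, with (b) and (c), places the scales of the last $M$ updates in
$$\mathcal W=\big\{\kappa\in\{q^l:l\in\mathbb Z\}:\ (1-\varepsilon)b\le J(\kappa)\le q^{-2M}(1+\varepsilon)b\big\}.$$
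This set depends only on $\mathcal R$.

Write $D_j=|\langle\iota,m_j-\theta\rangle|/\kappa_j$ and $X_\kappa=\langle\iota,U(\kappa)\rangle$. Since $J/H=1-2/n$, inequality (3) gives
$$D_{j+1}\le\Big(1-\frac2n\Big)\frac{|X_{\kappa_j}|}{J(\kappa_j)}+\frac2nD_j+O(\varepsilon r).$$
Iterate this $M$ times, starting from $D_{\tau-M}\le r$. As $\varepsilon r\sqrt b=O(\varepsilon\sqrt L)\to0$, we obtain
$$\sqrt b\,D_\tau\le\{1+o(1)\}\sup_{\kappa\in\mathcal W}\frac{|X_\kappa|}{\sqrt b}+o(1).\tag{9}$$

It remains to bound this supremum. Condition only on $\mathcal R$, and suppose $\mathcal W$ is nonempty. We have
$$X_\kappa=(n-2)\sum_{i:R_i>0}\frac{\langle\iota,\xi_i\rangle}{R_i}\sqrt{u_i(1-u_i)} .$$
For $u,u'\in[0,1]$,
$$\big\{\sqrt{u(1-u)}-\sqrt{u'(1-u')}\big\}^2\le|u-u'|,$$
and all the $u_i$ are nondecreasing in $\kappa$. By Hoeffding's lemma, $X_\kappa-X_{\kappa'}$ is therefore sub-Gaussian with variance proxy $n|J(\kappa)-J(\kappa')|$.

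Dudley's inequality (Vershynin 2018, Chapter 8) implies that a process indexed by a subset of an interval of length $\ell$, with increments of variance proxy $|s-s'|$, has expected oscillation $O(\sqrt\ell)$. On $\mathcal W$, the index $s=nJ(\kappa)$ ranges over an interval of length $o(b)$. Hence, for any fixed $\bar\kappa\in\mathcal W$,
$$\mathbb E\Big[\sup_{\kappa\in\mathcal W}|X_\kappa-X_{\bar\kappa}|\ \Big|\ \mathcal R\Big]=o(\sqrt b).$$

Finally, $X_{\bar\kappa}/\sqrt b$ is a sum of independent centered terms bounded by $n/\sqrt b\to0$, with variance $G(\bar\kappa)/b\le1+o(1)$. Lindeberg's theorem, applied along subsequences on which the variance converges, gives
$$\mathbb P\big(|X_{\bar\kappa}|>s\sqrt b\mid\mathcal R\big)\le\Psi(s)+o(1)$$
uniformly, for each $s>0$. The forecast error has absolute value $\kappa_\tau D_\tau$. Combining the last two displays with (8) and (9) bounds the risk by $\Psi(x\sqrt{\eta_n})+o(1)$. ∎

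### A.4. Proofs of the Lower Bounds in Theorem 2 and Proposition 2

We use the local asymptotic minimax theorem (van der Vaart 1998, Theorem 8.11) in the following form. Suppose an i.i.d. model is differentiable in quadratic mean at $y=0$, with Fisher information $I\in(0,\infty)$. Then every sequence of possibly randomized estimators satisfies
$$\liminf_{k\to\infty}\ \sup_{|y|\le1}\mathbb P_y\big(\sqrt k\,|\hat y_k-y|>s\big)\ge\Psi(s\sqrt I).$$

We apply this to pools drawn at random, with the $\sigma_i$ i.i.d. and $\mathbb E\sigma^{-2}<\infty$. By the law of large numbers, $k\sigma_*^2\to1/\mathbb E\sigma^{-2}$ and the largest oracle weight tends to zero. The pool thus lies in $\mathcal P_n(\varrho)$ with probability tending to one. A supremum over pools is at least an average over pools. So if the marginal model for the rule's input has information $I$, then
$$\operatorname{Risk}(\hat y;x,\varrho)\ge\Psi\Big(x\sqrt{I/\mathbb E\sigma^{-2}}\Big).\tag{10}$$

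*Proof of the lower bound in Theorem 2.* Let $n\ge2$. Draw $\log\sigma_i\sim N(0,\varsigma^2)$ and $\beta_i\sim N(0,k^4)$ independently. Given these parameters, set
$$e_i=(\beta_i+\zeta_i)\mathbf 1+v_i,$$
where $\zeta_i\sim N(0,\sigma_i^2/(n+1))$ and, independently, $v_i$ is uniform on the sphere of radius $\sqrt n\,\sigma_i$ in $\mathbf 1^\perp$. Then $e_i$ is exchangeable with covariance $\sigma_i^2I$, so Assumption 1 holds.

Observing $o_i$ is equivalent to observing
$$v_i+y\sqrt{\frac n{n+1}}\,\iota\qquad\text{and}\qquad\beta_i+\zeta_i+\frac y{n+1}.$$
Replace the second quantity by an independent $N(0,k^4)$ variable for every $i$. This changes the joint law of the data and the $\sigma_i$ by $O(1/k)$ in total variation, uniformly for $|y|\le1$. The second quantity then serves only as randomization.

What remains is a location model for the radial density $g$ of $v_i$ on $\mathbf 1^\perp\cong\mathbb R^n$. Its information is
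$$I=\frac1{n+1}\int\frac{|\nabla g|^2}{g}.\tag{11}$$
If $\log|v|\sim N(\alpha,\varsigma^2)$, then
$$g(v)\propto|v|^{-n}\exp\Big\{-\frac{(\log|v|-\alpha)^2}{2\varsigma^2}\Big\},\qquad|\nabla\log g|=\frac{|n+(\log|v|-\alpha)/\varsigma^2|}{|v|}.$$
Tilting by $|v|^{-2}$ changes the law of $\log|v|$ to $N(\alpha-2\varsigma^2,\varsigma^2)$. Therefore
$$\int\frac{|\nabla g|^2}{g}=\{(n-2)^2+\varsigma^{-2}\}\,\mathbb E|v|^{-2}.\tag{12}$$
The function $\sqrt g$ is smooth with square-integrable gradient, so the model is differentiable in quadratic mean. Since $|v|^2=n\sigma^2$,
$$\frac I{\mathbb E\sigma^{-2}}=\frac{(n-2)^2+\varsigma^{-2}}{n(n+1)}.$$
Apply (10) and let $\varsigma\to\infty$.

A rule that uses one past error is also a rule for records of length two, so the case $n=1$ follows from $n=2$. The lower bound in Proposition 3 follows by taking all shocks equal to zero. ∎

*Proof of Proposition 2.* Use the same construction with $v_i\sim N(0,\sigma_i^2\Pi)$. Given the parameters, the errors are now i.i.d. Gaussian. Also $|v|=\sigma\chi$, where $\chi^2$ is chi-squared with $n$ degrees of freedom.

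For $n\ge3$, identity (12) applies conditionally on $\chi$. Convexity of Fisher information and $\mathbb E\chi^{-2}=1/(n-2)$ give
$$\frac I{\mathbb E\sigma^{-2}}\le\frac{(n-2)^2+\varsigma^{-2}}{(n-2)(n+1)}.$$

For $n=2$, we have $e^{-s^2/(2\sigma^2)}=\mathbb P(\sigma\chi>s\mid\sigma)$. Hence $g(v)=(2\pi)^{-1}\mathbb E[\sigma^{-2}]\,F(\log|v|)$, where $F$ is the survival function of $\log\sigma+\log\chi$ after the law of $\sigma$ is tilted by $\sigma^{-2}$. Thus $F$ is a mixture of translates of $F_0(\cdot/\varsigma)$, with $F_0$ the standard normal survival function. By (11), polar coordinates, and convexity,
$$\frac{3I}{\mathbb E\sigma^{-2}}=\int\frac{F'^2}{F}\le\frac1\varsigma\int\frac{F_0'^2}{F_0},$$
and the last integral is finite.

In both cases, apply (10) and let $\varsigma\to\infty$. The case $n=1$ follows as before. ∎

### A.5. Proof of Proposition 1

(i) Declare each expert *good* with probability $1/(2^n+1)$, independently, and *bad* otherwise. Errors are i.i.d. over time and symmetric on $\{-1,0,1\}$. They are nonzero with probability $\alpha<1/2$ for a good expert and $1/2$ for a bad one.

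For a record with $l$ nonzero errors, the posterior odds of being good are $\alpha^l(1-\alpha)^{n-l}\le1$. Given all records, the current errors are therefore independent, and each takes any one value with probability at most $3/4$.

Some weight satisfies $w_i\ge1/k$. Given the records and the other current errors, at most one value of expert $i$'s current error makes $|\hat y-y|<1/(2k)$. Hence
$$\mathbb P\{|\hat y-y|\ge1/(2k)\}\ge1/4 .$$
Let $k\to\infty$ with $\alpha<(2kx)^{-2}$. With probability tending to one, at least $1/\varrho$ experts are good. In that case the pool lies in $\mathcal P_n(\varrho)$ and $x\sigma_*\le x\sqrt\alpha<1/(2k)$. This proves (i).

(ii) Take unbiased Gaussian experts with $\sigma_i=s$ with probability $\alpha=s^{3/2}$, and $\sigma_i=1$ otherwise. Let $\phi_s$ be the $N(0,s^2)$ density. The current errors have density $(1-\alpha)\phi_1+\alpha\phi_s$, whose Fisher information satisfies
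$$I\le2+\frac{2\alpha^2}{1-\alpha}\int\frac{(\phi_s')^2}{\phi_1}=2+O(\alpha^2s^{-3})=O(1)$$
as $s\to0$. Meanwhile $\mathbb E\sigma^{-2}\ge s^{-1/2}\to\infty$. By (10), the risk equals one. ∎
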